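\documentclass[10pt,oneside]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lip}{\mathrm{Lip}_\infty}

\numberwithin{equation}{section}

\begin{document}

\title[Superconcentration under the Log-Sobolev Inequality]{Superconcentration of High Maxima and Sharp Thresholds in Symmetric Models under the Logarithmic Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\mu$ satisfy the logarithmic Sobolev inequality on $\R^n$ with constant one. No independence, curvature bound or density is assumed. We prove that if $\mu$ is centered and the largest coordinate has mean $m\geqslant 2$, then its standard deviation is $O(\log m/m)$. For this, a Poincar\'e inequality and a quadratic Lyapunov condition in each coordinate are enough. We also prove a transport form of the Kahn-Kalai-Linial theorem: any $\nu$ can be coupled with $\mu$ so that, outside a deterministic set of at most $k$ coordinates ($k\geqslant16$), the mean supremum distance is $O((H(\nu|\mu)+\log\log k)/\sqrt{\log k})$. If $\mu$ and an increasing event are invariant under a transitive group of permutations, the event has a threshold of width $O(\log\log n/\sqrt{\log n})$ under translations along the diagonal. All three orders, the second at bounded entropy, are attained by Lipschitz images of Gaussian measures.
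\end{abstract}

\maketitle

\allowdisplaybreaks

\section{Introduction}
\label{Intro}

The aim of this note is to show that some standard criteria for Gaussian tails also force superconcentration, that is, fluctuations of a smaller order than the Poincar\'e inequality predicts. Throughout, $\mu$ is a Borel probability measure on $\R^n$, $\mu f=\int f\dd\mu$, $|\cdot|$ is the Euclidean norm, and $\Lip$ is the class of functions which are $1$-Lipschitz for $\|x\|_\infty=\max_i|x_i|$. Test functions belong to the space $C^1_b$ of bounded $C^1$ functions with bounded gradient. We normalize the Poincar\'e inequality and the logarithmic Sobolev inequality (LSI) as
\begin{align}
\Var_\mu(h)&\leqslant \int|\nabla h|^2\dd\mu, \label{eqP}\\
\Ent_\mu(h^2)&\leqslant 2\int|\nabla h|^2\dd\mu, \label{eqLSI}
\end{align}
since other constants are recovered by a dilation. Recall from Bakry-Gentil-Ledoux \cite[Chapters 4 and 5]{BGL} that (\ref{eqLSI}) holds for $1$-Lipschitz images of standard Gaussian measures and implies (\ref{eqP}). In turn, (\ref{eqP}) gives for every $f$ which is $1$-Lipschitz for $|\cdot|$, hence for every $f\in\Lip$,
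\begin{equation}
\mu(|f-\mu f|\geqslant s)\leqslant 6e^{-s},\quad s\geqslant0. \label{eqExp}
\end{equation}

Let for a moment $\dd\mu=e^{-V}\dd x$ and $\mathrm{L}=\Delta-\nabla V\cdot\nabla$. Cattiaux-Guillin-Wu \cite{CGW} derived Talagrand's inequality $W_2H$ from the Lyapunov condition
\begin{equation}
\mathrm{L}W\leqslant(-c|x|^2+b)W,\quad W\geqslant 1. \label{eqLya}
\end{equation}
Gozlan \cite{Gozlan} derived it from the weighted Poincar\'e inequality
\begin{equation}
\Var_\mu(h)\leqslant C_G\int\sum_{i=1}^n\frac{(\partial_ih)^2}{1+x_i^2}\,\dd\mu. \label{eqGoz}
\end{equation}
Our starting point is Liu \cite{Liu}, where Gaussian integrability is obtained directly from (\ref{eqLya}) and, separately, from a condition of Gozlan's type. See also \cite{Liu2} for the equivalence between the Lyapunov condition and the transport-information inequality $W_2I$.

In high dimension (\ref{eqGoz}) says much more than a tail bound. If $M=\max_ix_i$ has a large mean $m$ and $C_G$ stays bounded, it gives $\Var_\mu(M)=O(m^{-2})$, while (\ref{eqP}) only gives $O(1)$; see Tanguy \cite{Tanguy}, and Chatterjee \cite{Chatterjee} for the general subject. We ask how much of this follows from a Lyapunov condition. In (\ref{eqLya}) one necessarily has $b\geqslant c\int|x|^2\dd\mu$, which usually grows with $n$. So we require instead one Lyapunov function for each coordinate, $\mathrm{L}W_i\leqslant(-cx_i^2+b)W_i$, with $c>0$ and $b\geqslant0$. By the integration by parts in \cite{BBCG,CGW}, this yields
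\begin{equation}
c\int x_i^2h^2\dd\mu\leqslant\int|\nabla h|^2\dd\mu+b\int h^2\dd\mu,\quad h\in C^1_b,\ 1\leqslant i\leqslant n. \label{eqL}
\end{equation}
Only (\ref{eqL}) will be used, and it makes sense for any $\mu$. Write $\theta_m(s)=\mathrm{sign}(s)(|s|-m)_+$.

\begin{theorem}\label{thmMax}
Suppose (\ref{eqP}) and (\ref{eqL}) hold. There is $C$ depending only on $b$ and $c$ such that for all $m\geqslant2$ and $\Phi\in\Lip$, the function $f(x)=\Phi(\theta_m(x_1),\dots,\theta_m(x_n))$ satisfies
\begin{equation}
\mu\left(|f-\mu f|\geqslant C\,\frac{\log m+t}{m}\right)\leqslant e^{-t},\quad t\geqslant0. \label{eqExceed}
\end{equation}
Moreover, if $M=\max_ix_i$ or $M=\|x\|_\infty$ has mean $m\geqslant2$, then
\begin{equation}
\Var_\mu(M)\leqslant C\left(\frac{\log m}{m}\right)^2. \label{eqVarMax}
\end{equation}
\end{theorem}

\begin{remark}\label{remLSI}
The theorem applies, with a universal $C$, to every centered $\mu$ satisfying (\ref{eqLSI}). Indeed, Herbst's argument gives $\mu e^{x_i^2/4}\leqslant\sqrt2$, so the entropy inequality yields $\frac14\int x_i^2h^2\dd\mu\leqslant\Ent_\mu(h^2)+\log\sqrt2\int h^2\dd\mu$. Thus (\ref{eqL}) holds with $c=\frac18$ and $b=1$.
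\end{remark}

Under a lower curvature bound, the classical $L^2$ method (see for instance Barthe and Cordero-Erausquin \cite{BC}) removes the logarithm from (\ref{eqVarMax}) and links the two criteria.

\begin{proposition}\label{propGoz}
Let $\dd\mu=e^{-V}\dd x$ with $V$ smooth and $\nabla^2V\geqslant-K$ for some $K\geqslant0$. Then (\ref{eqP}) and (\ref{eqL}) imply (\ref{eqGoz}) with $C_G=1+(1+b+K)/c$.
\end{proposition}

Proposition \ref{propSharp} below shows that without a curvature bound, the logarithm is necessary and $C_G$ is not bounded independently of $n$.

In Theorem \ref{thmMax} a coordinate matters only when it is large. Under the LSI, it is enough that it matters rarely. This is the theme of the theorems of Kahn-Kalai-Linial \cite{KKL}, Talagrand \cite{Talagrand} and Friedgut-Kalai \cite{FK} on the discrete cube. Keller-Mossel-Sen \cite{KMS} proved analogues for product measures on $\R^n$. In particular, for the standard Gaussian measure, a transitive increasing event has a threshold of width $O(1/\sqrt{\log n})$ under translations. There are extensions to monotonic measures \cite{GG}, to Gaussian fields \cite{Chatterjee,MRV}, and to hypercontractive models by O'Donnell-Wimmer \cite{OW}, Cordero-Erausquin and Ledoux \cite{CL}, and Koehler-Lifshitz-Minzer-Mossel \cite{KLMM}. The last three use, besides the LSI, an exact or approximate commutation between the dynamics and the coordinate derivatives. To our knowledge, no result of this kind was available from the LSI alone.

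For $J\subset\{1,\dots,n\}$ define
\[ \mathcal{T}_J(\nu,\mu)=\inf\ \mathbb{E}\max_{i\notin J}|X_i-Y_i|, \]
where the infimum is over all couplings of $X\sim\nu$ and $Y\sim\mu$, and an empty maximum is $0$. Denote by $H(\nu|\mu)$ the relative entropy.

\begin{theorem}\label{thmKKL}
Suppose (\ref{eqLSI}) holds. For every probability measure $\nu$ and every integer $k\geqslant16$, there is a set $J$ of at most $k$ coordinates such that
\[ \mathcal{T}_J(\nu,\mu)\leqslant C\,\frac{H(\nu|\mu)+\log\log k}{\sqrt{\log k}}, \]
where $C$ is a universal constant.
\end{theorem}

Take for example $\nu=\mu(\cdot|A)$ with $\mu(A)\geqslant\frac12$. Then most points can be moved into $A$ by changing the coordinates in $J$ freely and each of the others very little. The inequality $W_2H$ gives such a statement with a set $J$ depending on the point. Here $J$ is deterministic, and its size does not depend on $n$. Under symmetry no exceptional set is needed.

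\begin{theorem}\label{thmSym}
Suppose (\ref{eqLSI}) holds, and $\mu$ is invariant under a group of permutations of the coordinates whose orbits all have size at least $k\geqslant16$. Put $\delta(t)=C(\log\log k+t)/\sqrt{\log k}$ with a suitable universal $C$. Then every invariant $f\in\Lip$ satisfies
\[ \mu\left(|f-\mu f|\geqslant\delta(t)\right)\leqslant e^{-t},\quad t\geqslant0. \]
In particular, let $A\neq\emptyset,\R^n$ be an invariant increasing Borel set, and write $P(s)=\mu\{x:x+s(1,\dots,1)\in A\}$. There is $s_0\in\R$ such that for all $t\geqslant0$
\[ P(s_0-\delta(t))\leqslant e^{-t},\qquad P(s_0+\delta(t))\geqslant1-e^{-t}. \]
\end{theorem}

\begin{remark}
In Theorems \ref{thmKKL} and \ref{thmSym}, the LSI cannot be replaced by (\ref{eqP}), (\ref{eqL}) and $W_2H$. The uniform measure on the star $\bigcup_i[0,e_i]$ satisfies (\ref{eqP}) and has support in the unit ball. Hence it satisfies (\ref{eqL}) and, by \cite{BoGL}, also $W_2H$, with universal constants. Yet $\max_ix_i$ is uniform on $[0,1]$, and deleting $k$ coordinates changes it with probability at most $k/n$.
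\end{remark}

\begin{remark}
For the uniform measure on $[0,1]^n$, every $f\in\Lip$ is close to a function of boundedly many coordinates, by Austin's version \cite{Austin} of Friedgut's theorem \cite{Friedgut}. This is false under the LSI, which explains the transport formulation above. Let $z_1,\dots,z_N$ be independent and uniform on the unit circle, let $z_{N+1}=1$, and let $\mu$ be the law of $(z_j^2,\,z_j\bar z_{j+1})_{j\leqslant N}$ in $\mathbb{C}^{2N}=\R^{4N}$. It satisfies a LSI with a universal constant. If the complex coordinates of two such points differ by at most $\varepsilon<\frac12$, then each $z_j'/z_j$ is within $\varepsilon$ of $\pm1$, and by descending induction all signs are $+$. So $\mathrm{Re}\,z_1$ extends to a universal multiple of a function in $\Lip$. But any family of fewer than $N$ real coordinates misses both parts of some $z_j\bar z_{j+1}$. Changing the signs of $z_1,\dots,z_j$ shows that $\mathrm{Re}\,z_1$ has conditional mean zero given this family.
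\end{remark}

The terms $\log m$ and $\log\log k$ cannot be improved in any of the three theorems.

\begin{proposition}\label{propSharp}
There is $\kappa>0$ with the following property. Put $\delta_n=\kappa\log\log n/\sqrt{\log n}$ and $M=\max_ix_i$. For all large $n$ there is a centered, permutation invariant $\mu$ on $\R^n$, which is a $1$-Lipschitz image of the standard Gaussian measure on $\R^{n+1}$, such that
\begin{enumerate}
\item $\mu M\asymp\sqrt{\log n}$, and $\mu(M\in I)\leqslant\frac9{10}$ for every interval $I$ of length $\delta_n$;
\item some probability measure $\nu\leqslant2\mu$ has $\mathcal{T}_J(\nu,\mu)\geqslant\delta_n$ whenever $|J|\leqslant n/2$;
\item (\ref{eqGoz}) can hold only with $C_G\geqslant\kappa(\log\log n)^2$.
\end{enumerate}
\end{proposition}

The usual proofs of influence inequalities smooth $f$ by the semigroup of $\mu$, whose action on partial derivatives we cannot control here. We use instead a smoothing that does not involve $\mu$. It is the double convolution of Lasry-Lions \cite{LL}, with an exponential cost in place of the quadratic one (for other non-quadratic kernels, see \cite{Cepedello}). On monotone functions this cost bounds the Hessian in terms of the gradient. Inequality (\ref{eqL}), applied to the partial derivatives, gives a bound in the opposite direction, and the two together force the gradient to be small.

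Section \ref{Proof1} carries this out, and Section \ref{Proof2} deals with the two propositions.

\bigskip
\section{Proof of Theorems \ref{thmMax}, \ref{thmKKL} and \ref{thmSym}}
\label{Proof1}

Let $\mathcal{M}$ be the class of functions $F:\R^{2n}\to\R$ such that
\[ F(z)-F(z')\leqslant\max_j\,(z_j-z_j')_+\quad\text{for all }z,z'. \]
These functions are nondecreasing in each variable and $1$-Lipschitz for $\|\cdot\|_\infty$. The smooth ones satisfy $\partial_jF\geqslant0$ and $\sum_j\partial_jF\leqslant1$. The class is stable under translations, addition of constants and averages, and under infima and suprema whose values are finite.

Put $\iota(x)=(x,-x)\in\R^{2n}$. Since $\max_j(\iota(x)_j-\iota(y)_j)_+=\|x-y\|_\infty$, every $f\in\Lip$ can be written as $\hat f\circ\iota$, where
\begin{equation}
\hat f(z)=\inf_{y\in\R^n}\Big\{f(y)+\max_j\,(z_j-\iota(y)_j)_+\Big\},\qquad \hat f\in\mathcal{M}. \label{eqExt}
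\end{equation}

For $\beta,\tau>0$, let $\mathcal{G}(\beta,\tau)$ be the set of smooth $G\in\mathcal{M}$ which satisfy, in the sense of quadratic forms,
\begin{equation}
-\beta\,\mathrm{diag}(\tau+\partial_jG)\leqslant\nabla^2G\leqslant\beta\,\mathrm{diag}(\tau+\partial_jG). \label{eqHess}
\end{equation}
Note that $\mathcal{G}(\beta,\tau)$ is convex. The first lemma approximates $\mathcal{M}$ by this set with an error independent of $n$.

\begin{lemma}\label{lemSmooth}
Let $\rho=\beta^{-1}\log(1+\tau^{-1})$. For every $F\in\mathcal{M}$ there is $G\in\mathcal{G}(\beta,\tau)$ such that
\begin{enumerate}
\item $|G-F|\leqslant3\rho$ everywhere;
\item if $F$ does not depend on $z_j$ in the slab $\{|z_j|<m\}$, where $m\leqslant\infty$, then $\partial_jG=0$ in $\{|z_j|<m-3\rho\}$;
\item every permutation of the coordinates which preserves $F$ preserves $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
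{\bf Step 1}. Define $\Psi(v)=\frac{\tau}{\beta}\sum_j(e^{\beta v_j}-1-\beta v_j)\geqslant0$ and
\[ F_1(y)=\inf_{w\in\R^{2n}}\{F(y-2w)+2\Psi(w)\},\qquad F_2(z)=\sup_{v\in\R^{2n}}\{F_1(z+v)-\Psi(v)\}. \]
The derivative $\partial_j\Psi(w)=\tau(e^{\beta w_j}-1)$ is negative for $w_j<0$ and exceeds $1$ for $w_j>\rho$, while the slopes of $F$ in each variable lie in $[0,1]$. So the infimum can be restricted to $Q=[0,\rho]^{2n}$. Thus $F_1\in\mathcal{M}$ and $F-2\rho\leqslant F_1\leqslant F$. For the same reason the supremum can be restricted to $Q$, so $F_2\in\mathcal{M}$ and $F_1\leqslant F_2\leqslant F_1+\rho$. Hence $|F_2-F|\leqslant2\rho$, and
\begin{equation}
F_2(z)=\max_{v\in Q}\,\min_{w\in Q}\,\{F(z+v-2w)+2\Psi(w)-\Psi(v)\}. \label{eqMaxMin}
\end{equation}
Let $G$ be the convolution of $F_2$ with a smooth, even, permutation invariant probability density supported in $[-\rho,\rho]^{2n}$. Then $G$ is a smooth element of $\mathcal{M}$ satisfying (1) and (3). Property (2) follows from (\ref{eqMaxMin}), because $\|v-2w\|_\infty\leqslant2\rho$ there.

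{\bf Step 2}. It remains to prove (\ref{eqHess}). In the unrestricted formula for $F_2$, substitute $a=z+v-2w$ and $s_j=e^{\beta(z_j+v_j)/2}$. Then
\[ 2\Psi(w)-\Psi(v)=\frac\tau\beta\sum_j\left(2s_je^{-\beta a_j/2}-s_j^2e^{-\beta z_j}-1\right)+\tau\sum_j(a_j-z_j), \]
and therefore
\begin{equation}
F_2(z)+\tau\sum_jz_j=\sup_{s\in(0,\infty)^{2n}}\Big\{B(s)-\frac\tau\beta\sum_js_j^2e^{-\beta z_j}\Big\}, \label{eqRep}
\end{equation}
where
\[ B(s)=\inf_{a\in\R^{2n}}\Big\{F(a)+\tau\sum_ja_j+\frac\tau\beta\sum_j\big(2s_je^{-\beta a_j/2}-1\big)\Big\}. \]
As an infimum of affine functions, $B$ is concave.

Put $\xi_j=e^{-\beta z_j}$ and $\eta_j=e^{\beta z_j}$. The right side of (\ref{eqRep}) is convex in $\xi$, being a supremum of affine functions. It is also concave in $\eta$. Indeed, $s_j^2/\eta_j$ is jointly convex in $(s_j,\eta_j)$, and a partial supremum of a jointly concave function is concave.

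A translation of $z$ acts linearly on $\xi$ and on $\eta$, so both properties are kept under convolution. Thus they hold for $\widetilde G=G+\tau\sum_jz_j$. The chain rule gives
\[ \frac{\partial^2\widetilde G}{\partial\xi_j\partial\xi_l}=\frac{\partial_{jl}G+\beta\delta_{jl}(\tau+\partial_jG)}{\beta^2\xi_j\xi_l},\qquad
\frac{\partial^2\widetilde G}{\partial\eta_j\partial\eta_l}=\frac{\partial_{jl}G-\beta\delta_{jl}(\tau+\partial_jG)}{\beta^2\eta_j\eta_l}. \]
The first matrix is positive semidefinite and the second is negative semidefinite, which is (\ref{eqHess}).
\end{proof}

From now on, the parameters are determined by a single number $\Lambda>0$:
\begin{equation}
\beta=\frac\Lambda8,\qquad\tau=\frac1{\Lambda^2},\qquad\rho=\frac{8\log(1+\Lambda^2)}{\Lambda}. \label{eqPar}
\end{equation}
For $G\in\mathcal{G}(\beta,\tau)$ we write
\[ g=G\circ\iota,\qquad p_j=(\partial_jG)\circ\iota,\qquad U_j=\{x\in\R^n:p_j(x)>\tau\},\qquad1\leqslant j\leqslant2n. \]
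Call a set $U\subset\R^n$ \emph{$\Lambda$-thin} if $\Lambda^2\int h^2\dd\mu\leqslant\int|\nabla h|^2\dd\mu$ for all $h\in C^1_b$ vanishing outside $U$.

\begin{lemma}\label{lemCore}
Suppose (\ref{eqP}) holds, $G\in\mathcal{G}(\beta,\tau)$, and every $U_j$ is $\Lambda$-thin. Then
\begin{equation}
\int e^{\lambda(g-\mu g)}\dd\mu\leqslant2\quad\text{for }|\lambda|\leqslant\Lambda/2. \label{eqLap}
\end{equation}
Consequently, every Borel function $f$ with $|f-g|\leqslant3\rho$ satisfies
\begin{equation}
\mu\left(|f-\mu f|\geqslant6\rho+\frac{2(t+\log4)}\Lambda\right)\leqslant e^{-t},\quad t\geqslant0. \label{eqTail}
\end{equation}
\end{lemma}

\begin{proof}
We have $p_j\geqslant0$, $\sum_jp_j\leqslant1$ and $\partial_ig=p_i-p_{n+i}$. So $|\nabla g|\leqslant|p|\leqslant1$, where $p=(p_j)_{j\leqslant2n}$.

{\bf Step 1}. Fix $x$, and put $S=\{j:p_j>\tau\}$ and $d_j=\tau+p_j$. By (\ref{eqHess}), at the point $\iota(x)$ we can write $\partial_{jl}G=\beta\sqrt{d_jd_l}\,A_{jl}$, where $A$ is symmetric with operator norm at most $1$. In particular $\sum_lA_{jl}^2\leqslant1$ for each $j$.

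For $j\in S$, use $d_jd_l\leqslant\frac12(d_j^2+d_l^2)$ when $l\in S$, and $d_jd_l\leqslant d_j^2$ when $l\notin S$. The symmetry of $A$ gives
\[ \sum_{j\in S}\sum_ld_jd_lA_{jl}^2\leqslant\sum_{j\in S}d_j^2\sum_lA_{jl}^2\leqslant\sum_{j\in S}d_j^2\leqslant4|p|^2. \]
Since $|\nabla p_j|^2\leqslant2\sum_l(\partial_{jl}G)^2$, we obtain everywhere
\begin{equation}
\sum_j\mathbf{1}_{U_j}|\nabla p_j|^2\leqslant8\beta^2|p|^2. \label{eqHS}
\end{equation}

{\bf Step 2}. Let $\chi:\R\to\R$ be smooth and bounded with $|\chi'|\leqslant1$. Put $\tilde g=\chi(g)-\mu\chi(g)$ and $u=e^{\lambda\tilde g/2}$ with $|\lambda|\leqslant\Lambda/2$, so that
\begin{equation}
|\nabla u|^2\leqslant\frac{\lambda^2}4u^2|p|^2\leqslant\frac{\lambda^2}4u^2. \label{eqU}
\end{equation}
Let $\phi\in C^1(\R)$ vanish on $(-\infty,\tau]$ and satisfy $0\leqslant\phi'\leqslant1$. Then $u\phi(p_j)$ belongs to $C^1_b$ and vanishes outside $U_j$. Applying thinness and summing over $j$, we get from (\ref{eqHS}) and (\ref{eqU})
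\begin{align*}
\Lambda^2\int u^2\sum_j\phi(p_j)^2\dd\mu
&\leqslant2\int u^2\sum_j\mathbf{1}_{U_j}|\nabla p_j|^2\dd\mu+2\int|\nabla u|^2|p|^2\dd\mu\\
&\leqslant\Big(16\beta^2+\frac{\lambda^2}2\Big)\int u^2|p|^2\dd\mu\ \leqslant\ \frac{\Lambda^2}2\int u^2|p|^2\dd\mu.
\end{align*}
Let $\phi(s)$ increase to $(s-\tau)_+$. Since $s^2\leqslant(s-\tau)_+^2+2\tau s$ for $s\geqslant0$ and $\sum_jp_j\leqslant1$, it follows that
\[ \int u^2|p|^2\dd\mu\leqslant\frac12\int u^2|p|^2\dd\mu+2\tau\int u^2\dd\mu. \]
In other words,
\begin{equation}
\int u^2|p|^2\dd\mu\leqslant\frac4{\Lambda^2}\int u^2\dd\mu. \label{eqSmall}
\end{equation}

{\bf Step 3}. We finish by the iteration of Aida-Stroock \cite{AS}. Let $Z(\lambda)=\mu e^{\lambda\tilde g}$. By (\ref{eqP}), (\ref{eqU}) and (\ref{eqSmall}),
\[ Z(\lambda)-Z(\lambda/2)^2=\Var_\mu(u)\leqslant\frac{\lambda^2}{\Lambda^2}Z(\lambda). \]
As $-\log(1-s)\leqslant\frac43s$ on $[0,\frac14]$, this gives $\log Z(\lambda)\leqslant\frac{4\lambda^2}{3\Lambda^2}+2\log Z(\lambda/2)$. Since $\tilde g$ is bounded and centered, $2^l\log Z(2^{-l}\lambda)\to0$ as $l\to\infty$. Iterating, we find
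\[ \log Z(\lambda)\leqslant\frac{8\lambda^2}{3\Lambda^2}\leqslant\frac23<\log2. \]
Now let $\chi$ tend to the identity with $|\chi(s)|\leqslant|s|$. The function $g$ is integrable by (\ref{eqExp}), so Fatou's lemma yields (\ref{eqLap}). Finally, $|(f-\mu f)-(g-\mu g)|\leqslant6\rho$, and Markov's inequality with $\lambda=\pm\Lambda/2$ gives (\ref{eqTail}).
\end{proof}

The three theorems correspond to three ways of making the sets $U_j$ thin. We begin with Theorem \ref{thmMax}.

\begin{proof}
Take $\Lambda=m\sqrt{c/8}$ in (\ref{eqPar}). There is $m_0=m_0(b,c)$ such that $\Lambda^2\geqslant b$ and $3\rho\leqslant m/2$ for all $m\geqslant m_0$. For $2\leqslant m\leqslant m_0$, (\ref{eqExceed}) follows from (\ref{eqExp}), so assume $m\geqslant m_0$.

The function $\theta_m$ is odd, nondecreasing and $1$-Lipschitz. Therefore
\[ F(z)=\hat\Phi(\theta_m(z_1),\dots,\theta_m(z_{2n})) \]
belongs to $\mathcal{M}$, satisfies $F\circ\iota=f$, and does not depend on $z_j$ in $\{|z_j|<m\}$. Let $G$ be given by Lemma \ref{lemSmooth}. By its property (2), $U_i$ and $U_{n+i}$ are contained in $\{|x_i|\geqslant m/2\}$. On this set $cx_i^2-b\geqslant2\Lambda^2-b\geqslant\Lambda^2$, so it is $\Lambda$-thin by (\ref{eqL}). Hence (\ref{eqTail}) holds, and this proves (\ref{eqExceed}).

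For (\ref{eqVarMax}), the case $m\leqslant4$ is covered by (\ref{eqExp}). If $m\geqslant4$, write
\[ M=m/2+(M-m/2)_+-(m/2-M)_+. \]
By (\ref{eqExp}) the last term has second moment at most $12e^{-m/2}$, so
\begin{equation}
\Var_\mu(M)\leqslant2\Var_\mu\big((M-m/2)_+\big)+24e^{-m/2}. \label{eqSplit}
\end{equation}
The function $(M-m/2)_+$ has the form required in (\ref{eqExceed}) at level $m/2$, with $\Phi(y)=(\max_iy_i)_+$ or $\Phi(y)=\|y\|_\infty$. Integrating its tail bound gives (\ref{eqVarMax}).
\end{proof}

For the other two theorems, take $\Lambda^2=\frac13\log k$. For $k\geqslant16$ we then have
\begin{equation}
\rho+\frac1\Lambda\leqslant C\,\frac{\log\log k}{\sqrt{\log k}}. \label{eqRho}
\end{equation}
If $h$ vanishes outside $U$, Jensen's inequality gives $\Ent_\mu(h^2)\geqslant\log\frac1{\mu(U)}\int h^2\dd\mu$. So under (\ref{eqLSI}), every set of measure at most $e^{-2\Lambda^2}$ is $\Lambda$-thin. If $\mu p_j\leqslant1/k$, then $\mu(U_j)\leqslant\Lambda^2/k\leqslant e^{\Lambda^2}/k=e^{-2\Lambda^2}$ by Markov's inequality. Thus
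\begin{equation}
\mu p_j\leqslant1/k\quad\Longrightarrow\quad U_j\text{ is $\Lambda$-thin}. \label{eqInf}
\end{equation}

Next comes Theorem \ref{thmKKL}, where the convexity of $\mathcal{G}(\beta,\tau)$ is used.

\begin{proof}
We may assume $n>k$ and $H(\nu|\mu)<\infty$. By (\ref{eqExp}) and the entropy inequality, both measures have a finite first moment. Let $T=\min_{|J|=k}\mathcal{T}_J(\nu,\mu)$.

{\bf Step 1}. For each $J$ with $|J|=k$, the Kantorovich-Rubinstein duality provides $f^J\in\Lip$, depending only on $(x_i)_{i\notin J}$, with $\nu f^J-\mu f^J\geqslant T$. Apply (\ref{eqExt}) in these variables only, regard the result as an element of $\mathcal{M}$, and apply Lemma \ref{lemSmooth}. We get $G^J\in\mathcal{G}(\beta,\tau)$ whose associated functions satisfy
\[ \nu g^J-\mu g^J\geqslant T-6\rho,\qquad p^J_i=p^J_{n+i}=0\ \text{ for }i\in J. \]
The numbers $I^J_i=\mu(p^J_i+p^J_{n+i})$ are nonnegative, vanish for $i\in J$, and satisfy $\sum_iI_i^J\leqslant1$.

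{\bf Step 2}. Given a probability vector $(\pi_i)_{i\leqslant n}$, let $J$ index its $k$ largest entries. Then $\pi_i\leqslant1/k$ for $i\notin J$, so $\sum_i\pi_iI^J_i\leqslant1/k$. By the minimax theorem for the finite matrix $(I_i^J)$, there is a probability vector $(\alpha_J)$ such that
\[ \sum_J\alpha_JI^J_i\leqslant1/k\quad\text{for every }i. \]
The function $G=\sum_J\alpha_JG^J$ lies in $\mathcal{G}(\beta,\tau)$. It has $\mu p_j\leqslant1/k$ for all $j$, and $\nu g-\mu g\geqslant T-6\rho$. By (\ref{eqInf}), Lemma \ref{lemCore} applies, and the entropy inequality gives
\[ \frac\Lambda2(\nu g-\mu g)\leqslant H(\nu|\mu)+\log\mu e^{\frac\Lambda2(g-\mu g)}\leqslant H(\nu|\mu)+\log2. \]
Hence $T\leqslant6\rho+2(H(\nu|\mu)+\log2)/\Lambda$, and (\ref{eqRho}) concludes the proof.
\end{proof}

We close the section with Theorem \ref{thmSym}.

\begin{proof}
Let the group act simultaneously on the two halves of $\R^{2n}$. The extension $\hat f$ in (\ref{eqExt}) is invariant, and so is the function $G$ associated with it by Lemma \ref{lemSmooth}. Since $\mu$ is invariant, $\mu p_j$ is constant along each orbit of indices. As $\sum_j\mu p_j\leqslant1$, we get $\mu p_j\leqslant1/k$. The first assertion follows from (\ref{eqInf}), (\ref{eqTail}) and (\ref{eqRho}).

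For the second, let $f(x)=\inf\{s:x+s(1,\dots,1)\in A\}$. Because $A$ is increasing and nontrivial, $f$ is finite and belongs to $\Lip$. It is invariant, and $\mu(f<s)\leqslant P(s)\leqslant\mu(f\leqslant s)$. It suffices to take $s_0=\mu f$.
\end{proof}

\bigskip
\section{Proof of Propositions \ref{propGoz} and \ref{propSharp}}
\label{Proof2}

In Proposition \ref{propGoz}, Bochner's formula takes the place of Lemma \ref{lemSmooth}.

\begin{proof}
Let $\varphi\in C_{\mathrm c}^\infty(\R^n)$. By (\ref{eqP}), $\int|\nabla\varphi|^2\dd\mu\leqslant\int(\mathrm{L}\varphi)^2\dd\mu$. The integrated Bochner formula then gives
\[ \int\|\nabla^2\varphi\|_{\mathrm{HS}}^2\dd\mu=\int\big[(\mathrm{L}\varphi)^2-\nabla^2V(\nabla\varphi,\nabla\varphi)\big]\dd\mu\leqslant(1+K)\int(\mathrm{L}\varphi)^2\dd\mu. \]
Apply (\ref{eqL}) with index $i$ to $\partial_i\varphi$ and sum over $i$. With the stated $C_G$, this yields
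\[ \int\sum_i(1+x_i^2)(\partial_i\varphi)^2\dd\mu\leqslant C_G\int(\mathrm{L}\varphi)^2\dd\mu. \]
For $h\in C_b^1$, integration by parts and the Cauchy-Schwarz inequality now give
\[ \Big(\int(h-\mu h)\mathrm{L}\varphi\,\dd\mu\Big)^2\leqslant C_G\int\sum_i\frac{(\partial_ih)^2}{1+x_i^2}\dd\mu\cdot\int(\mathrm{L}\varphi)^2\dd\mu. \]
The operator $\mathrm{L}$ is essentially self-adjoint on $C^\infty_{\mathrm c}(\R^n)$, and the kernel of its closure consists of the constants \cite[Chapter 3]{BGL}. So the functions $\mathrm{L}\varphi$ are dense among the centered functions in $L^2(\mu)$, and (\ref{eqGoz}) follows.
\end{proof}

For Proposition \ref{propSharp}, we stretch the few highest coordinates of a Gaussian vector by a common random factor.

\begin{proof}
{\bf Step 1}. Let $Y\in\R^n$ and $Z\in\R$ be independent standard Gaussians, and write $q(s)=\mathbb{P}(Z>s)$. Define $r$ and $\varepsilon$ by
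\[ nq(r)=\sqrt{\log n},\qquad\varepsilon=\frac{\log\log n}{2r}, \]
so that $r\sim\sqrt{2\log n}$. Let $\Pi$ be the projection onto the Euclidean unit ball, and put $v(y)=((y_i-r)_+)_{i\leqslant n}$ and $\sigma(z)=\min(1,z_+)$. Set
\[ X=Y+\sigma(Z)\,\Pi(v(Y)). \]
The map $\Pi\circ v$ is $1$-Lipschitz and bounded by $1$. Hence increments of $X$ are at most $2|y-y'|+|z-z'|$, and $X$ is a $\sqrt5$-Lipschitz function of $(Y,Z)$.

Let $\mu$ be the law of $(X-\mathbb{E}X)/\sqrt5$. It is centered and permutation invariant. Since $Y_i\leqslant X_i\leqslant Y_i+1$, we have $\mu M\asymp\sqrt{\log n}$.

{\bf Step 2}. From $q(r+s)\leqslant e^{-rs}q(r)$ for $s\geqslant0$, we get $\mathbb{E}|v(Y)|^2\leqslant2nq(r)/r^2\to0$. So with probability tending to $1$,
\[ X_i=Y_i+\sigma(Z)(Y_i-r)_+\quad\text{for all }i. \]
For each fixed $a>0$, the Gaussian tail asymptotics give $nq(r+a\varepsilon)\sim(\log n)^{(1-a)/2}$. This tends to $\infty$ if $a<1$ and to $0$ if $a>1$. Therefore $(\max_{i\notin J}Y_i-r)/\varepsilon\to1$ in probability, uniformly over deterministic sets $J$ with $|J|\leqslant n/2$. With the same uniformity,
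\begin{equation}
R_J:=\frac{\max_{i\notin J}X_i-r}{\varepsilon}\longrightarrow1+\sigma(Z)\quad\text{in probability}. \label{eqLimit}
\end{equation}

{\bf Step 3}. The limit in (\ref{eqLimit}) has atoms at $1$ and $2$, each of mass greater than $0.15$. An interval of length $\frac12$ misses one of $[0.8,1.2]$ and $[1.8,2.2]$. Taking $J=\emptyset$, we obtain (1) for intervals of length $\varepsilon/(2\sqrt5)$ and all large $n$. In particular,
\begin{equation}
\Var_\mu(M)\geqslant\varepsilon^2/800. \label{eqLower}
\end{equation}

Let $\nu$ be the law of $(X-\mathbb{E}X)/\sqrt5$ given $Z\leqslant0$, so that $\nu\leqslant2\mu$. The variable $\frac{\varepsilon}{\sqrt5}\sigma(R_J-1)$ is a function of the coordinates of $(X-\mathbb{E}X)/\sqrt5$ outside $J$, and this function belongs to $\Lip$. By (\ref{eqLimit}), its mean is $\frac\varepsilon{\sqrt5}(\mathbb{E}\sigma(Z)+o(1))$ under $\mu$ and $o(\varepsilon)$ under $\nu$. This proves (2).

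Finally, suppose (\ref{eqGoz}) holds and let $m=\mu M$. Applying (\ref{eqGoz}) to mollified truncations of $(M-m/2)_+$ gives $\Var_\mu((M-m/2)_+)\leqslant4C_G/m^2$. Together with (\ref{eqSplit}) and (\ref{eqLower}), this yields
\[ \varepsilon^2/800\leqslant8C_G/m^2+24e^{-m/2}. \]
Since $m\varepsilon\asymp\log\log n$ and $m\to\infty$, (3) follows after decreasing $\kappa$ if necessary.
\end{proof}

\bigskip

\end{document}
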